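# COMPARING REGRESSION FITS BY AN ARBITRARY STATISTIC: THE EXACT RANGE OF THE WILD BOOTSTRAP AND A WAY BEYOND IT

Claude

*Autonomous unpublished manuscript*

A linear parametric model is tested by comparing its fit with a nonparametric least squares fit. The errors are independent and centered, with eight moments and a density component, and they may all have different distributions. We ask when the wild bootstrap is consistent for *every* statistic of the difference of the fits. Let $H$ be the difference of the two hat matrices, and let the parametric model have bounded dimension and vanishing leverages. For multipliers with third moment one, the necessary and sufficient condition is $\sum_{i,j}H_{ij}^4\to0$. Other multipliers, and the normal approximation, need a stronger cubic condition. We then pass this limit by giving the observed residuals random weights that are nearly always close to one. For errors with exponential tails and a balanced parametric design, the resulting test has a level error below every power of $n$, for every statistic, once the leverages are $o(\log^{-10}n)$.

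*AMS subject classifications.* Primary 62G09; secondary 62G10, 60F05.

*Key words and phrases.* Wild bootstrap, goodness-of-fit test, hat matrix, total variation, symmetrization.

## 1. Motivation.

A parametric regression model can be checked by looking at the difference between its fit and a nonparametric fit. Härdle and Mammen (1993) measured this difference by a squared $L_2$-distance and took critical values from the wild bootstrap [Wu (1986), Liu (1988)]. They remark that the distance was chosen for convenience and that one sensitive to shape would be preferable. Their proof shows that the statistic and its bootstrap version have the same normal limit. It therefore says nothing about other distances. Nor does it show a role for the third moment that their bootstrap reproduces, or an advantage over the normal approximation.

We determine when the wild bootstrap works for all statistics of the difference. No continuity, convexity or limit distribution is required of the statistic. For a regressogram with $D$ equal bins, the multipliers of Härdle and Mammen work exactly when $D=o(n^{2/3})$. Random signs, Gaussian multipliers and the normal approximation work exactly when $D=o(n^{1/2})$. The third moment thus decides consistency itself, and no choice of multiplier distribution passes $n^{2/3}$.

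The barrier comes from a familiar fact: no centered multiplier has second, third and fourth moments all equal to one. We get around it by reweighting the *observed* residuals as well. There is a weight with mean one and arbitrarily small variance whose higher odd moments all vanish. It preserves a signal but removes every odd moment of a centered error. Sign changes then give a test that is accurate to all orders, for smoothers of dimension up to $n$ divided by a power of $\log n$.

The wild bootstrap has mostly been justified one class of statistics at a time. See Mammen (1993) for linear and $F$-statistics, Li and Wang (1998) for quadratic forms, Stute, González Manteiga and Presedo Quindimil (1998) for cumulated residuals, and Horowitz and Spokoiny (2001) and Chernozhukov, Chetverikov and Kato (2013) for maxima. Deng and Zhang (2020) and Zhilova (2020) use the third moment to improve sufficient conditions for maxima and for balls.

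Results for large classes of statistics rest on normal approximation. Over convex sets, with balanced leverages, this is known for $D=o(n^{2/7})$ [Bentkus (2005)] and, up to logarithms, for $D=o(n^{2/5})$ [Fang and Koike (2024)]. The entropic bound of Bubeck and Ganguly (2018) covers all sets, for i.i.d. errors with a spectral gap, and needs at least $D=o(n^{1/2})$.

As to accuracy, sign changes are exact for symmetric errors and a simple hypothesis [Hartigan (1969), Davidson and Flachaire (2008)]. For a recent use in specification testing see arXiv:2612.29139. Bootstrap iteration gains any fixed order for smooth statistics of i.i.d. data [Hall and Martin (1988)]. We know of no earlier necessary and sufficient condition covering all statistics, and of no published wild bootstrap accurate to all orders under arbitrary skewness.

Sections 2 and 3 give the model and the assumptions. Section 4 contains an invariance principle in total variation. Section 5 treats the wild bootstrap and its modification, and Section 6 gives examples. The proofs are in Section 7.

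## 2. Which differences between two fits can be calibrated?

We observe $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, and argue conditionally on the design. Write $Y=\mu+\varepsilon$ in $\mathbb R^n$. The hypothesis says that $\mu$ lies in a linear space of dimension $k\ge0$ with orthogonal projection $H_0$. The nonparametric fit is $H_1Y$, where $H_1$ projects onto a larger space, spanned for instance by splines, wavelets or indicators of bins. The difference of the fits is $HY$, where

$$H=H_1-H_0,\qquad D=\operatorname{rank}H\ge1 .$$

Under the hypothesis $HY=H\varepsilon$. A *statistic* is any real Borel function $T$ of $HY$. It may depend on $n$ and on the design.

The wild bootstrap uses the parametric residuals $r=(I-H_0)Y$ and i.i.d. multipliers $W_i$, independent of the data:

$$Y_i^*=(H_0Y)_i+W_ir_i .$$

Let $P^*$ be probability given the data. The bootstrap $p$-value is $\hat p=P^*(T(HY^*)\ge T(HY))$.

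Put $h=\max_iH_{ii}$, $h_0=\max_i(H_0)_{ii}$ and $\Delta=(I-H_0)\mu$. Our bounds involve three numbers:

$$\eta_3^2=\max_{s\in[-1,1]^n}\sum_{i,j}s_is_jH_{ij}^3,\qquad \eta_4^2=\sum_{i,j}H_{ij}^4,\qquad \eta_0^2=\sum_iH_{ii}\big((H_0)_{ii}+\Delta_i^2\big).$$

The first two measure how much of the skewness and kurtosis of the errors survives smoothing. The third is the cost of using residuals in place of errors. Under the hypothesis $\eta_0^2\le kh$.

Since $|H_{ij}|\le h$ and $\sum H_{ij}^2=\sum H_{ii}=D$,

$$\eta_3^2\le hD,\qquad D^4/n^3\le\eta_4^2\le h^2D. \tag{2.1}$$

We shall also show that, for any nonnegative definite $H$,

$$h^3\le\eta_3^2,\qquad h^4\le\eta_4^2\le\tfrac{\pi}{2}\,h\,\eta_3^2. \tag{2.2}$$

In particular, $\eta_3\to0$ implies $\eta_4\to0$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $d(\xi,\xi')$ is the total variation distance between the laws of $\xi$ and $\xi'$.

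## 3. Assumptions.

Fix a constant $M$. For the lower bounds it must exceed a certain absolute constant.

**(A1).** The $\varepsilon_i$ are independent, $E\varepsilon_i=0$ and $E\varepsilon_i^8\le M$.

**(A2).** For each $i$ there is an interval of length $1/M$ on which the law of $\varepsilon_i$ is at least $1/M$ times Lebesgue measure.

**(A3).** $E\exp(|\varepsilon_i|/M)\le M$. This is used only in Theorem 3.

No relation is assumed between the laws of different errors. In particular the variance function need not be continuous. A condition like (A2) is needed because a Borel statistic can recognize a discrete support. It can always be arranged, with a larger $M$, by adding a little Gaussian noise to the responses.

For the multipliers we assume the following.

**(W).** $EW=0$, $EW^2=1$ and $EW^8<\infty$.

We say that $W$ has *order* $p=4$ if $EW^3=1$, and order $p=3$ otherwise. In the first case

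$$EW^4-2=E(W^2-W-1)^2\ge0, \tag{3.1}$$

with equality only for the two-point law used by Härdle and Mammen.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and the law of $W$. They never depend on $n$, $D$, the design or the statistic.

## 4. The distribution of the difference of the fits.

Write $H=\Phi\Phi^T$, where $\Phi$ is an $n\times D$ matrix with orthonormal columns and with rows $\varphi_i^T$. Then $\sum\varphi_i\varphi_i^T=I$ and $\langle\varphi_i,\varphi_j\rangle=H_{ij}$. The vector $H\varepsilon$ has coordinates $\sum\varepsilon_i\varphi_i$.

Let $\omega(u)=\text{const}\cdot\exp(-1/(1-u^2))$ on $(-1,1)$, normalized so that $\psi=\omega^2$ is a probability density. Call a random vector $\xi$ in $\mathbb R$ or $\mathbb R^2$ *regular*, with constant $M'$, if $E|\xi|^8\le M'$ and $\xi$ has the law of $a+bU$, where:

- the scalar $U$ has density $\psi$ and is independent of the pair of random vectors $(a,b)$;
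- $E[bb^T;\,|b|\le M']\succeq I/M'$.

By (A2) the errors are regular. Indeed we may write

$$\varepsilon_i=a_i+b_iU_i,\qquad b_i\in\{0,1/(2M)\},\qquad P(b_i\ne0)\ge c, \tag{4.1}$$

and then $Ea_i=0$ and $Ea_i^2\le C$.

**PROPOSITION 1.** *Let $p\in\{3,4\}$. Let $(\xi_i)$ and $(\xi_i')$ be two sequences of independent regular vectors, such that $\xi_i$ and $\xi_i'$ have the same moments of all orders below $p$. Then, with $C$ depending only on $M'$,*

$$d\Big(\sum\xi_i\otimes\varphi_i,\ \sum\xi_i'\otimes\varphi_i\Big)\le C\eta_p .$$

There is no factor depending on the dimension. For $p=4$ the two sums can be close to each other while both are far from normal. The range of the normal approximation is as follows.

**PROPOSITION 2.** *Let $G$ be centered Gaussian with the covariance matrix of $H\varepsilon$. The supremum of $d(H\varepsilon,G)$ over all errors satisfying (A1) and (A2) lies between $c\min(1,\eta_3)$ and $C\eta_3$.*

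## 5. How to bootstrap.

We first show where the wild bootstrap fails.

**THEOREM 1.** *Assume (W), let $W$ have order $p$, and let the hypothesis hold. For every design there are errors satisfying (A1) and (A2), and a Borel set $A$, such that*

$$\big|EP^*(HY^*\in A)-P(HY\in A)\big|\ge c\min(1,\eta_p)-C\eta_0 .$$

*For $p=4$ the errors can be taken i.i.d. standard normal.*

The next theorem shows that there is no other obstruction. It also covers alternatives with $\eta_0\to0$, under which the bootstrap still estimates the null distribution.

**THEOREM 2.** *Assume (A1), (A2) and (W), and let $W$ have order $p$. For every $\mu$ and every Borel set $A$,*

$$E\big(P^*(HY^*\in A)-P(H\varepsilon\in A)\big)^2\le C(\eta_p+\eta_0).$$

*Under the hypothesis, for every statistic and every $\alpha\in(0,1)$,*

$$P(\hat p\le\alpha)-\alpha\le C(\eta_p+\eta_0)^{1/3}.$$

*If $T(HY)$ has a continuous distribution, the same bound holds for the absolute value.*

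Call the bootstrap *universally consistent* if, under the hypothesis,

$$\sup E\big|P^*(HY^*\in A)-P(HY\in A)\big|\to0,$$

where the supremum is over Borel sets $A$ and over errors satisfying (A1) and (A2). The set is fixed before the data are seen, as a test statistic is. The supremum cannot be moved inside the expectation, since $P^*$ may be discrete.

**COROLLARY.** *Assume (W), let $k$ be bounded and let $h_0\to0$. If $EW^3=1$, the wild bootstrap is universally consistent if and only if*

$$\sum_{i,j}H_{ij}^4\to0 .$$

*If $EW^3\ne1$, it is universally consistent if and only if $\eta_3\to0$.*

This may be compared with the condition $h\to0$ of Huber (1973), which characterizes asymptotic normality of all *linear* statistics. We now modify the bootstrap so that all statistics are covered under a condition within a logarithmic factor of Huber's.

Two ingredients are needed. One is a random weight. The other is a partition of the observations into groups of size at most $\ell$, chosen from the design alone. Let $\Pi$ be the projection that fits the parametric model separately in each group. For a given $0<\delta\le1/2$ we require

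$$\|H\Pi H\|\le\delta. \tag{5.1}$$

If $k=0$ we take $\ell=1$ and $\Pi=0$.

**PROPOSITION 3.** *The following hold with absolute constants.*

(a) *There is a random variable $V$, with all moments finite, such that*

$$E\sin(tV)=t\quad\text{for }|t|\le c\delta,\qquad \operatorname{var}V\le\delta. \tag{5.2}$$

*With probability at least $1-\delta^3$, it equals a constant in $[1,1+\delta^3]$.*

(b) *If $k\ge1$ and $h\log n\le c\delta$, there is a partition satisfying (5.1) with $\ell\le C\delta^{-1}nh_0\log n$.*

By (5.2), $EV=1$ and $EV^3=EV^5=\cdots=0$. Thus $V\varepsilon_i$ has no odd moments: the first vanishes because of $\varepsilon_i$ and the others because of $V$. The *symmetrized wild bootstrap* has three steps.

1. Compute the residuals $(I-\Pi)Y$.
2. Multiply the residuals of each group by an independent copy of $V$. Call the result $r^\circ$ and put $R_0=Hr^\circ$.
3. Change the signs of $r^\circ$ at random, with one fair sign per group, and apply $H$. Do this $B$ times independently to obtain $R_1,\dots,R_B$.

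The test ranks $T(R_0)$ among $T(R_0),\dots,T(R_B)$.

**THEOREM 3.** *Assume (A1)–(A3) and (5.1), and take $V$ from Proposition 3. Under the hypothesis, the law of $(R_0,\dots,R_B)$ is within total variation distance*

$$e_n=Cn\exp(-c\kappa^{1/7}),\qquad \kappa=\frac{\delta^2}{(B+1)\ell^3h},$$

*of an exchangeable law. The constants depend only on $M$.*

*In particular, let $\alpha(B+1)$ be an integer, and reject when $T(R_0)$ is among the $\alpha(B+1)$ largest values, breaking ties at random. For every statistic, the rejection probability differs from $\alpha$ by at most $e_n$.*

Suppose that the parametric design is balanced, meaning $h_0=O(1/n)$, and that $\delta$ and $B$ are fixed. If $h=o(\log^{-10}n)$, we can take $\ell=O(\log n)$, and $e_n$ is smaller than every power of $n$. If $h$ decreases like a power of $n$, the same is true with $\delta\to0$ and $B\to\infty$ at small polynomial rates.

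The modification changes the observed curve very little and retains the signal.

**PROPOSITION 4.** *Assume (A1) and (5.1), and take $V$ from Proposition 3.*

(a) *Under the hypothesis, $E\langle u,R_0-HY\rangle^2\le C\delta|u|^2$ for every $u\in\mathbb R^n$.*

(b) *If $H_1\mu=\mu$, then $|ER_0-\Delta|\le\delta|\Delta|$, while $ER_1=\cdots=ER_B=0$. If moreover $\delta$ and $B$ are fixed, $\ell h\to0$ and $|\Delta|^2/\sqrt D\to\infty$, then $P(|R_0|>\max_{1\le j\le B}|R_j|)\to1$.*

The rate in (b) is $n^{-1/2}D^{1/4}$ in the empirical $L_2$-norm. It is the rate found by Härdle and Mammen for their test.

## 6. Examples and applications.

*Binned smoothers.* Let $k=0$, and let $H$ average over $D$ bins containing $n_1,\dots,n_D$ observations. Then

$$\eta_3^2=\sum_j n_j^{-1},\qquad \eta_4^2=\sum_j n_j^{-2}.$$

For bins of comparable size, the Corollary gives the limits $D=o(n^{1/2})$ and $D=o(n^{2/3})$. With $d$ covariates and bins of side $n^{-1/(d+4)}$, these become $d\le3$ and $d\le7$. Theorem 3 applies for every $d$.

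The limits are unchanged by a bounded number of parametric regressors, provided $\max_i(H_1)_{ii}\to0$. In that case $H$ changes by two projections of rank at most $k$, whose entries have $\ell_3$- and $\ell_4$-norms tending to zero.

Härdle and Mammen compare the fits through a kernel smooth of the parametric residuals. After the design points are rounded to bin centers, this smooth is a function of $HY$, for all bandwidths at once. Our results then cover maxima over bandwidths, any bandwidth rule based on these curves, counts of their modes, and planar distances from the zero curve of the kind used by Marron and Tsybakov (1995). Theorem 3 also covers an observer who tries to pick $R_0$ out of a randomly ordered display of all $B+1$ curves [Buja et al. (2009)].

*A simple statistic that fails.* Take $k=0$, equal bins, standard normal errors and $EW^3=1$. Let $T$ be the sum of the fourth powers of the standardized bin sums, and let $T^*$ be its bootstrap version. Then

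$$ET=3D,\qquad ET^*=3D+3(EW^4-1)D^2/n,$$

and both variances are $O(D)$. If $D/n^{2/3}\to\infty$, then (3.1) gives $P(T^*>T)\to1$. So the $p$-value of the $L_4$-distance tends to one, and the test based on $-T$ rejects a true hypothesis with probability tending to one.

*General designs.* By (2.1), under the assumptions of the Corollary, multipliers with $EW^3=1$ are universally consistent whenever $h=O(D/n)$ and $D=o(n^{2/3})$. For no design and no multiplier is this possible unless $D=o(n^{3/4})$.

At the other extreme, let $D$ be fixed and let $h$ and $h_0$ be $O(1/n)$. This is the problem of testing a few coefficients in a linear model. Theorem 3 gives a level error $O(\exp(-c(n/\log^3n)^{1/7}))$ under arbitrary heteroscedasticity and skewness.

*Limitations.* The hypothesis is linear, and the statistic may use the responses only through $HY$. Variance estimates and cross-validation criteria computed from the raw residuals are therefore not covered. The test of Theorem 3 is randomized. We have not optimized its constants or the exponent $1/7$, and we make no claim about small samples.

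## 7. Proofs.

Splitting off a smooth component as in (4.1) is classical; see Bally and Caramellino (2016). The expansion in Lemma 3 is of the type used by Barbour (1986). Euclidean norms of moment tensors are used by Bonis (2020) for Wasserstein bounds. Smoothing by laws whose characteristic function has compact support is also classical [Feller (1971)].

We use three known inequalities for matrices.

- For symmetric $A_i$ and independent fair signs $s_i$, $E\operatorname{tr}(\sum s_iA_i)^6\le C\operatorname{tr}(\sum A_i^2)^3$ [Lust-Piquard (1986)].
- For independent $N\times N$ matrices with $0\preceq A_i\preceq RI$ and $\sum EA_i\succeq2\lambda I$, we have $\sum A_i\succeq\lambda I$ except with probability $Ne^{-\lambda/(4R)}$. This is the matrix Chernoff inequality [Tropp (2012)].
- Let $A_i$ be independent centered $N_1\times N_2$ matrices with $\|A_i\|\le R$, and let $v$ bound $\|\sum EA_iA_i^T\|$ and $\|\sum EA_i^TA_i\|$. Then $P(\|\sum A_i\|\ge t)\le(N_1+N_2)\exp(-t^2/(2v+2Rt/3))$. This is the matrix Bernstein inequality [Tropp (2012)].

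**PROOF OF (2.2).** The bounds on $h$ come from a single diagonal term. For the last inequality we use Gaussian rounding as in Nesterov (1998). Write $H_{ij}=\langle\varphi_i,\varphi_j\rangle=|\varphi_i||\varphi_j|\rho_{ij}$. For a standard normal vector $Z$ put $s_i=h^{-1/2}|\varphi_i|\operatorname{sign}\langle Z,\varphi_i\rangle$. Then $|s_i|\le1$ and

$$Es_is_j\,H_{ij}^3=\frac{2}{\pi h}|\varphi_i|^4|\varphi_j|^4\rho_{ij}^3\arcsin\rho_{ij}\ge\frac2{\pi h}H_{ij}^4 .$$

Now sum over $i$ and $j$. □

From here on, $U=(U_1,\dots,U_n)$ has independent coordinates with density $\psi$.

**LEMMA 1.** *Let $K$ be an $N\times n$ matrix with $KK^T\succeq\lambda I$. The following hold with constants that do not depend on $N$, $n$ or $K$.*

(a) *If $f$ is Borel and $|f|\le1$, then $F(y)=Ef(y+KU)$ satisfies $|\nabla^jF|\le C_j\lambda^{-j/2}$ for all $j$.*

(b) *For any matrix $K'$ and vector $e$, $d(KU,(K+K')U+e)\le C\lambda^{-1/2}(|K'|+|e|)$.*

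(c) *Let $v_1,\dots,v_n\in\mathbb R^N$ have length at most $\rho$, and let $t>0$. There is a random vector $G$ whose characteristic function vanishes at every $z$ with $\max_i|\langle z,v_i\rangle|>t$, and for which*

$$d(KU,G)\le Cn\exp\big(-c(\lambda t^2/\rho^2)^{1/5}\big).$$

**PROOF.** Put $K^+=K^T(KK^T)^{-1}$, so that $KK^+=I$ and $\|K^+\|\le\lambda^{-1/2}$. Let $\Psi$ be the density of $U$.

(a) We have $F(y+z)=\int f(y+Ku)\Psi(u-K^+z)\,du$. Hence, for a tensor $\Theta$ of order $j$,

$$|\langle\nabla^jF(y),\Theta\rangle|\le E\big|\langle(\nabla^j\Psi/\Psi)(U),(K^+)^{\otimes j}\Theta\rangle\big| .$$

An entry of $(\nabla^j\Psi/\Psi)(U)$ is a product, over distinct indices $i$, of factors $(\psi^{(l_i)}/\psi)(U_i)$ with $l_i\ge1$. These factors are centered and square integrable. Two entries are therefore orthogonal unless they involve the same set of indices, and each set occurs in at most $j^j$ entries. The right side is thus at most $C_j|(K^+)^{\otimes j}\Theta|\le C_j\lambda^{-j/2}|\Theta|$.

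(b) Put $Q=K^+K'$ and $q=K^+e$. Then $(K+K')U+e=K(U+QU+q)$. We may assume $|Q|\le1/2$. Put $Q_t=(I+tQ)^{-1}Q$, $q_t=(I+tQ)^{-1}q$ and $\sigma_i=(\psi'/\psi)(U_i)$. For smooth $f$ with $|f|\le1$, integration by parts gives

$$\frac d{dt}Ef\big(U+t(QU+q)\big)=-Ef\big(U+t(QU+q)\big)\big[\operatorname{tr}Q_t+\langle\sigma,Q_tU+q_t\rangle\big].$$

Since $E\sigma_i=EU_i=E(1+\sigma_iU_i)=0$, the bracket has second moment at most $C(|Q_t|^2+|q_t|^2)$. Integration over $t\in[0,1]$ gives (b).

(c) Let $\Omega=\sqrt\Psi$, with unitary Fourier transform $\hat\Omega$. A vector $\tau$ with density $|\hat\Omega|^2$ has i.i.d. symmetric coordinates. The standard bound $\sup|\omega^{(j)}|\le C^j(j!)^2$ for $j\ge1$ gives

$$E\tau_1^{2j}=\int(\omega^{(j)})^2\le(Cj^2)^{2j}.$$

By the inequalities of Khintchine and Minkowski, the $L_{2j}$-norm of $\langle\tau,w\rangle$ is at most $Cj^{5/2}|w|$. Hence $P(|\langle\tau,w\rangle|>x|w|)\le C\exp(-cx^{2/5})$.

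Let $A=\{y:\max_i|\langle y,K^+v_i\rangle|\le t/2\}$. Let $\Omega'$ have Fourier transform $\hat\Omega1_A/P(\tau\in A)^{1/2}$, and let $U'$ have density $|\Omega'|^2$. The Hellinger bound on total variation and Plancherel's identity give

$$d(U,U')^2\le1-|\langle\Omega,\Omega'\rangle|^2=P(\tau\notin A)\le Cn\exp\big(-c(\lambda t^2/\rho^2)^{1/5}\big).$$

The characteristic function of $U'$ vanishes outside $A-A$. Take $G=KU'$. If $K^Tz\in A-A$, then $|\langle z,v_i\rangle|=|\langle K^Tz,K^+v_i\rangle|\le t$ for all $i$. □

**LEMMA 2.** *Let $b_i$ be independent vectors in $\mathbb R$ or $\mathbb R^2$ with $E[b_ib_i^T;|b_i|\le M']\succeq2\lambda I$. Let $K$ have columns $b_i\otimes\varphi_i$. Then $KK^T\succeq\lambda I$ except with probability $C\eta_4^2$, where $C$ depends on $M'$ and $\lambda$.*

**PROOF.** Put $A_i=1\{|b_i|\le M'\}\,b_ib_i^T\otimes\varphi_i\varphi_i^T$. Then $KK^T\succeq\sum A_i$ and $\sum EA_i\succeq2\lambda I$. Symmetrization and the inequality of Lust-Piquard give

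$$E\Big\|\sum(A_i-EA_i)\Big\|^6\le C\operatorname{tr}\Big(\sum H_{ii}\varphi_i\varphi_i^T\Big)^3 .$$

For a unit vector $u$ the numbers $\langle u,\varphi_i\rangle^2$ sum to one. So $(\sum H_{ii}\langle u,\varphi_i\rangle^2)^3\le\sum H_{ii}^3\langle u,\varphi_i\rangle^2$. Summing over an eigenbasis bounds the trace by $\sum H_{ii}^4\le\eta_4^2$. Now apply Markov's inequality. □

In the next lemma the $\varphi_i$ are arbitrary vectors of length at most one, and $h$, $\eta_3$ and $\eta_4$ refer to their Gram matrix.

**LEMMA 3.** *Let $p\in\{3,4\}$ and $\eta_p\le1$. Let $\nu_i$ and $\nu_i'$ be laws on $\mathbb R$ or $\mathbb R^2$ with eighth moments at most $M'$ and equal moments of all orders below $p$. Let $S_t=\sum\xi_{it}\otimes\varphi_i$, where the $\xi_{it}$ are independent with laws $\nu_{it}=(1-t)\nu_i+t\nu_i'$. Put*

$$\Theta=\sum_i\int(y\otimes\varphi_i)^{\otimes p}\,(\nu_i'-\nu_i)(dy).$$

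*Then $|\Theta|\le C\eta_p$. If $|\nabla^jF|\le1$ for $0\le j\le8$, then*

$$EF(S_1)-EF(S_0)=\frac1{p!}\int_0^1\langle E\nabla^pF(S_t),\Theta\rangle\,dt+O(\eta_p^{5/4}). \tag{7.1}$$

*In particular $|EF(S_1)-EF(S_0)|\le C\eta_p$. The constants depend only on $M'$.*

**PROOF.** For any numbers $c_i$,

$$\Big|\sum c_i\varphi_i^{\otimes j}\Big|^2=\sum_{i,l}c_ic_lH_{il}^j . \tag{7.2}$$

If the $c_i$ are bounded, this is at most $C\eta_p^2$ for $j=p$. By (2.2) it is at most $Ch\eta_p^2\le C\eta_p^{5/2}$ for $j>p$. The first bound gives $|\Theta|\le C\eta_p$.

Let $g_i(y)$ be the expectation of $F(S_t)$ with $\xi_{it}$ replaced by $y$. Then

$$\frac d{dt}EF(S_t)=\sum_i\int g_i\,d(\nu_i'-\nu_i).$$

We express every term through derivatives of $F$ at the *same* sum $S_t$, so that (7.2) applies.

Let $m_\nu(z)=\sum_{|\gamma|\le7}z^\gamma\int y^\gamma d\nu/\gamma!$. Let $\sum c_{i\gamma}z^\gamma$ be the Taylor polynomial of degree seven of $(m_{\nu_i'}-m_{\nu_i})/m_{\nu_{it}}$. Its coefficients are bounded. They vanish for $|\gamma|<p$ and equal $\int y^\gamma d(\nu_i'-\nu_i)/\gamma!$ for $|\gamma|=p$. Comparison of coefficients shows that the functional

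$$g\mapsto\int g\,d(\nu_i'-\nu_i)-\sum_{p\le|\gamma|\le7}c_{i\gamma}\int\partial^\gamma g\,d\nu_{it}$$

vanishes on polynomials of degree at most seven. The eighth derivatives of $g_i$ are bounded by $|\varphi_i|^8=H_{ii}^4$. Subtracting the Taylor polynomial of $g_i$ at zero, we find that the functional is $O(H_{ii}^4)$ at $g_i$. These errors sum to $O(\eta_4^2)=O(\eta_p^2)$.

For $|\gamma|=j$, the integral $\int\partial^\gamma g_i\,d\nu_{it}$ is the inner product of $\varphi_i^{\otimes j}$ with a block of $E\nabla^jF(S_t)$. This block does not depend on $i$ and has norm at most one. The terms with $j=p$ sum to $\langle E\nabla^pF(S_t),\Theta\rangle/p!$. By (7.2), the others sum to $O(\eta_p^{5/4})$. □

**PROOF OF PROPOSITION 1.** We may assume $\eta_p\le1$. Let $\nu_i$ and $\nu_i'$ be the laws of $\xi_i$ and $\xi_i'$. By symmetry it suffices to compare the sums formed from $\nu_i$ and from $(\nu_i+\nu_i')/2$.

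Let $J$ contain each index independently with probability $1/2$. The two sums can be realized as

$$S_J+\sum_{i\notin J}\xi_i\otimes\varphi_i\quad\text{and}\quad S_J+\sum_{i\notin J}\xi_i'\otimes\varphi_i,$$

where $S_J=\sum_{i\in J}(a_i+b_iU_i)\otimes\varphi_i$ and $a_i+b_iU_i$ has law $\nu_i$.

Condition on $J$ and on $(a_i,b_i)_{i\in J}$. Then $S_J$ is a constant plus $KU$. By Lemma 2, applied to $b_i1\{i\in J\}$, we have $KK^T\succeq cI$ except with probability $C\eta_4^2$. On that event, Lemma 1(a) shows that averaging over $U$ turns any Borel function bounded by one into a function whose first eight derivatives have norm at most $C$. Apply Lemma 3 to the vectors $\varphi_i$, $i\notin J$. Deleting vectors does not increase $\eta_p$. □

**PROOF OF PROPOSITION 2 AND THEOREM 1.** The upper bound in Proposition 2 follows from Proposition 1, since the error variances are bounded away from zero and infinity.

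For the lower bounds we choose errors of variance one. For $p=4$ they are standard normal. For $p=3$, the form defining $\eta_3$ is nonnegative definite and so attains its maximum at some $s\in\{-1,1\}^n$. We let $1+s_i\varepsilon_i$ be standard exponential.

Let $\nu_i$ be the law of $\varepsilon_i$. Let $\nu_i'$ be the law of $W_i\varepsilon_i$ for Theorem 1, and standard normal for Proposition 2. The moments below order $p$ agree. The $p$th moments differ by $3(EW^4-1)\ge3$ if $p=4$. If $p=3$ they differ by $2(EW^3-1)s_i$ or by $-2s_i$.

Define $\rho\le1/2$ by $\rho^p=c_0\min(1,1/\eta_p)$, with $c_0$ small. We apply Lemma 3 to the vectors $\rho\varphi_i$. For them $\eta_p$ is replaced by $\eta=c_0\min(1,\eta_p)$, and (7.2) gives $|\Theta|\ge c\eta$.

Let $Z$ be standard normal in $\mathbb R^D$, and let $\mathrm{He}_p$ be the Hermite tensor of order $p$. Put

$$f(z)=\operatorname{sign}\langle\Theta,\mathrm{He}_p(z)\rangle,\qquad F(y)=Ef\big(y+\sqrt{1-\rho^2}\,Z\big).$$

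Gaussian integration by parts and Bessel's inequality give $|\nabla^jF|\le C_j$ for all $j$. Moreover,

$$\langle E\nabla^pF(\rho Z),\Theta\rangle=E|\langle\Theta,\mathrm{He}_p(Z)\rangle|\ge c|\Theta|,$$

because the $L_1$- and $L_2$-norms of Gaussian polynomials of degree at most four are equivalent.

The law $\nu_{it}$ has the standard normal moments below order $p$. Lemma 3, applied to the function $\langle\nabla^pF,\Theta\rangle/|\Theta|$, therefore shows that replacing $\rho Z$ by $S_t$ changes the last display by $O(\eta^2)$. By (7.1), for small enough $c_0$,

$$EF(S_1)-EF(S_0)\ge c\eta-C\eta^{5/4}\ge c\eta/2 .$$

Since $|F|\le1$, this proves Proposition 2.

For Theorem 1 we must replace $\varepsilon_i$ by $r_i=\varepsilon_i-(H_0\varepsilon)_i$ in $S_1$. The function $F$ is Lipschitz, and

$$E\Big|\sum W_i(H_0\varepsilon)_i\varphi_i\Big|^2=\sum H_{ii}(H_0)_{ii}=\eta_0^2 .$$

Hence $d(HY^*,HY)\ge c\min(1,\eta_p)-C\eta_0$, which is the assertion. □

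**PROOF OF THEOREM 2.** We may assume $\eta_p\le1$. Take two independent sets of multipliers $W_i$ and $W_i'$, and an independent copy $\varepsilon'$ of the errors. The pairs $(W_i\varepsilon_i,W_i'\varepsilon_i)$ and $(\varepsilon_i,\varepsilon_i')$ have the same moments below order $p$.

Both pairs are regular. For the first use the vector $b_i(W_i,W_i')$. For the second, choose one coordinate by a fair coin and split it as in (4.1). Define the random linear map $Ly=\sum y_i(W_i,W_i')\otimes\varphi_i$. Proposition 1 gives

$$d\big(L\varepsilon,(\Phi^T\varepsilon,\Phi^T\varepsilon')\big)\le C\eta_p .$$

Now condition on the multipliers and on the $a_i$ and $b_i$. Then $L\varepsilon=La+KU$ and $Lr=La+(K+K')U+e$, where

$$K=L\operatorname{diag}(b),\qquad K'=-LH_0\operatorname{diag}(b),\qquad e=L(\Delta-H_0a).$$

For fixed $y$ we have $E|Ly|^2=2\sum H_{ii}y_i^2$. Hence $E|K'|^2+E|e|^2\le C\eta_0^2$. Lemma 2 and Lemma 1(b) give $d(Lr,L\varepsilon)\le C(\eta_4^2+\eta_0)$.

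The vector $Lr$ consists of the coordinates of two conditionally independent bootstrap replications. Therefore

$$EP^*(HY^*\in A)^j=P(H\varepsilon\in A)^j+O(\eta_p+\eta_0),\qquad j=1,2.$$

Expanding the square proves the first assertion.

Let $w=C(\eta_p+\eta_0)$ be the bound just obtained, and put $u=w^{1/3}$. We may assume $\alpha+u<1$. Choose $t$ such that

$$P(T(HY)>t)\le\alpha+u\le P(T(HY)\ge t).$$

By Chebyshev's inequality, $P^*(T(HY^*)\ge t)>\alpha$ except with probability $w/u^2=u$. On that event, $\hat p\le\alpha$ implies $T(HY)>t$. Thus $P(\hat p\le\alpha)\le\alpha+2u$. For a continuous distribution and $u<\alpha$, choose $t$ with $P(T(HY)\ge t)=\alpha-u$. The same argument gives $P(\hat p\le\alpha)\ge\alpha-2u$. □

**PROOF OF THE COROLLARY.** If $\eta_p\to0$, then $h\to0$ by (2.2). Hence $\eta_0\to0$ and Theorem 2 applies.

Conversely, let $\eta_p$ stay away from zero along a subsequence. If $h\to0$ along a further subsequence, then $\eta_0\to0$ there, and Theorem 1 gives inconsistency. Otherwise some $H_{ii}$ stays away from zero. Apply Theorem 1 to the projection $H'$ onto the $i$th column of $H$. The vector $H'Y$ is a function of $HY$, and $H'_{ii}=H_{ii}$. For $H'$ we therefore have $\eta_p\ge H_{ii}^{p/2}$ and $\eta_0^2\le h_0\to0$. □

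**PROOF OF PROPOSITION 3.** (a) Fix an even smooth function $\chi$ of compact support that equals one on $[-1,1]$. For $R\ge1$ put

$$w(t)=(t-\sin t)\chi(Rt),\qquad g(x)=\frac1{2\pi}\int w(t)\sin(tx)\,dt .$$

Then $g$ is odd and rapidly decreasing, and $\int g(x)\sin(tx)\,dx=w(t)$. The functions $u\mapsto R^3w(u/R)$ have a common compact support, and each of their derivatives is bounded uniformly in $R$. Hence $|g(x)|\le CR^{-4}(1+|x|/R)^{-4}$, and so

$$\int|g|\le CR^{-3},\qquad\int x^2|g(x)|\,dx\le CR^{-1}.$$

Consider the positive measure consisting of a unit mass at $1$ and the density $g+|g|$. Its total mass is $z=1+\int|g|$. Since $|g|$ is even, its sine transform is $\sin t+w(t)$, which equals $t$ for $|t|\le1/R$.

Let $V$ be $z$ times a draw from the normalized measure. Then $E\sin(tV)=t$ for $|t|\le1/(zR)$, and in particular $EV=1$. Also $P(V=z)=1/z$ and $EV^2=z(1+\int x^2|g|)$. Take $R=C/\delta$ with $C$ large.

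(b) Let $\gamma_i^T$ be the rows of an $n\times k$ matrix whose columns are an orthonormal basis of the parametric model. Then $\sum\gamma_i\gamma_i^T=I$, $\sum\varphi_i\gamma_i^T=0$ and $|\gamma_i|^2\le h_0$. Note that $h_0\ge k/n$.

Put $N=\lfloor c_1\delta/(h_0\log n)\rfloor$, with $c_1$ small. If $N\le1$, a single group suffices, since then $\Pi=H_0$. Otherwise assign each index $i$ independently to a uniform group $\beta(i)\in\{1,\dots,N\}$. By the scalar and matrix Chernoff inequalities, with probability at least $3/4$ every group $\beta$ has at most $2n/N$ members and satisfies $\sum_{i\in\beta}\gamma_i\gamma_i^T\succeq I/(2N)$. On this event

$$\|H\Pi H\|\le2N\|A\|^2,\qquad A=\sum_i\varphi_i(e_{\beta(i)}\otimes\gamma_i)^T,$$

where $e_1,\dots,e_N$ are the unit vectors of $\mathbb R^N$.

We have $EA=0$. The centered summands satisfy the conditions of the matrix Bernstein inequality with $R=2\sqrt{hh_0}$ and $v=h_0+h/N$. So, with probability at least $3/4$,

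$$2N\|A\|^2\le C\big(Nh_0\log n+h\log n+Nhh_0\log^2n\big).$$

This is at most $\delta$ if $c_1$ and $c$ are small. □

**PROOF OF THEOREM 3.** We may assume $\kappa\ge1$. Let $z_i$ be the $i$th column of $\Phi^T(I-\Pi)$. By (5.1), and because $\Pi$ is block diagonal,

$$\tfrac12I\preceq\sum_iz_iz_i^T\preceq I,\qquad\sum_{i\in\beta}|z_i|^2\le\ell h\quad\text{for each group }\beta. \tag{7.3}$$

Let $V_\beta$ be the weight of group $\beta$, and let $s_{1\beta},\dots,s_{B\beta}$ be its signs. For $i\in\beta$ put $v_i=(1,s_{1\beta},\dots,s_{B\beta})\otimes z_i$. Under the hypothesis $(I-\Pi)\mu=0$. The coordinates of $(R_0,\dots,R_B)$ therefore form the vector

$$S=\sum_\beta\xi_\beta,\qquad\xi_\beta=V_\beta\sum_{i\in\beta}\varepsilon_iv_i .$$

Take further independent fair signs $s_\beta'$ and put $S'=\sum s_\beta'\xi_\beta$. The signs $s'_\beta,s'_\beta s_{1\beta},\dots,s'_\beta s_{B\beta}$ are i.i.d., so the $B+1$ components of $S'$ are exchangeable. It remains to bound $d(S,S')$.

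Let $S_+$ and $S_-$ be the sums of the $\xi_\beta$ over the groups with $s_\beta'=1$ and $s_\beta'=-1$. Then $S=S_++S_-$ and $S'=S_+-S_-$. We show that $S_+$ removes the high frequencies and that $S_-$ is symmetric at the low ones.

Condition on all signs, and on the variables $V_\beta$, $a_i$ and $b_i$ that enter $S_+$. Then $S_+$ is a constant plus $KU$, and

$$KK^T\succeq\sum_\beta1\{s'_\beta=1,\ |V_\beta|\ge1\}\sum_{i\in\beta}b_i^2v_iv_i^T .$$

Before conditioning, the terms for different groups are independent. They have norm at most $C(B+1)\ell h$, and by (7.3) their expectations sum to at least $cI$. The dimension is $(B+1)D\le(B+1)hn\le n$. By the matrix Chernoff inequality, $KK^T\succeq cI$ except with probability $ne^{-c\kappa}$. We work on this event.

Put $L=\kappa^{1/7}$. In $S_-$ we replace each error by a centered variable bounded by $L$. To do so, take the law of $\varepsilon_i1\{|\varepsilon_i|\le L\}$ and mix in just enough mass at $1$ or $-1$ to restore the mean zero. By (A3), all these replacements together cost at most $Cne^{-cL}$ in total variation.

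Let $t=c\delta/(\ell L)$, with $c$ from (5.2), and suppose $\max_i|\langle z,v_i\rangle|\le t$. For a group in $S_-$, the variable $u=\sum_{i\in\beta}\varepsilon_i\langle z,v_i\rangle$ satisfies $|u|\le c\delta$ and is independent of $V_\beta$. Hence

$$E\sin\langle z,\xi_\beta\rangle=E\sin(V_\beta u)=Eu=0 .$$

So $S_-$ and $-S_-$ have the same characteristic function at every such $z$.

Take $G$ from Lemma 1(c), with $\rho^2=(B+1)\ell h$, independent of $S_-$. Its characteristic function vanishes at all other $z$. Thus $G+S_-$ and $G-S_-$ have exactly the same law. Collecting the errors, we obtain

$$d(S,S')\le ne^{-c\kappa}+Cne^{-cL}+Cn\exp\big(-c(\kappa/L^2)^{1/5}\big)\le Cn\exp(-c\kappa^{1/7}).$$

Under an exchangeable law, the rank of $T(R_0)$ with random tie-breaking is uniform. This gives the last assertion. □

**PROOF OF PROPOSITION 4.** (a) Let $V$ also denote the diagonal matrix of weights. Under the hypothesis,

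$$R_0-HY=H(V-I)(I-\Pi)\varepsilon-H\Pi\varepsilon .$$

Both terms are centered. The first has covariance at most $C\delta I$ by (5.2) and (7.3). The second has covariance at most $CH\Pi H\preceq C\delta I$.

(b) Here $\Delta=H\Delta$ and $(I-\Pi)\mu=(I-\Pi)\Delta$. So $ER_0=\Delta-H\Pi H\Delta$, and (5.1) gives the first claim. The other $R_j$ are centered because of the signs.

Put $\zeta_\beta=V_\beta\sum_{i\in\beta}(\Delta_i+\varepsilon_i)z_i$, so that $\Phi^TR_0=\sum\zeta_\beta$ and $\Phi^TR_j=\sum s_{j\beta}\zeta_\beta$. By (7.3),

$$w:=\sum_\beta|E\zeta_\beta|^2\le\ell h|\Delta|^2=o(|\Delta|^2).$$

For $j\ge1$ it follows that

$$E|R_0|^2-E|R_j|^2=|ER_0|^2-w\ge\big(\tfrac14-o(1)\big)|\Delta|^2 .$$

The matrix $\Lambda=\sum E\zeta_\beta\zeta_\beta^T$ satisfies $|\Lambda|\le C(\sqrt D+w)$ and $\|\Lambda\|\le C(1+w)$. For fixed $\delta$ we also have $\sum E|\zeta_\beta|^4=O(\ell hD+w^2)$. Expanding the squared norm of a sum of independent vectors gives, for $0\le j\le B$,

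$$\operatorname{var}|R_j|^2\le C\Big(|\Lambda|^2+\sum E|\zeta_\beta|^4+\|\Lambda\||\Delta|^2\Big)=o(|\Delta|^4).$$

Chebyshev's inequality completes the proof. □

## REFERENCES

BALLY, V. and CARAMELLINO, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

BARBOUR, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* **72** 289–303.

BENTKUS, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49** 311–323.

BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178** 827–860.

BUBECK, S. and GANGULY, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* **2018** 588–606.

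BUJA, A., COOK, D., HOFMANN, H., LAWRENCE, M., LEE, E.-K., SWAYNE, D. F. and WICKHAM, H. (2009). Statistical inference for exploratory data analysis and model diagnostics. *Philos. Trans. Roy. Soc. A* **367** 4361–4383.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

DAVIDSON, R. and FLACHAIRE, E. (2008). The wild bootstrap, tamed at last. *J. Econometrics* **146** 162–169.

DENG, H. and ZHANG, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* **48** 3643–3671.

FANG, X. and KOIKE, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* **34** 2065–2106.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

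HALL, P. and MARTIN, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

HÄRDLE, W. and MAMMEN, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

HARTIGAN, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

HOROWITZ, J. L. and SPOKOINY, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

LI, Q. and WANG, S. (1998). A simple consistent bootstrap test for a parametric regression function. *J. Econometrics* **87** 145–165.

LIU, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16** 1696–1708.

LUST-PIQUARD, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris Sér. I Math.* **303** 289–292.

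MAMMEN, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

MARRON, J. S. and TSYBAKOV, A. B. (1995). Visual error criteria for qualitative smoothing. *J. Amer. Statist. Assoc.* **90** 499–507.

NESTEROV, YU. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9** 141–160.

STUTE, W., GONZÁLEZ MANTEIGA, W. and PRESEDO QUINDIMIL, M. (1998). Bootstrap approximations in model checks for regression. *J. Amer. Statist. Assoc.* **93** 141–149.

*The size of permutation-calibrated specification tests under heteroscedasticity, and a sign-flip remedy* (2026). Preprint, arXiv:2612.29139.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis (with discussion). *Ann. Statist.* **14** 1261–1350.

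ZHILOVA, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* **48** 1922–1939.
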